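\documentclass[12pt, a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsthm, amsmath, amssymb, algorithm, algpseudocode, tikz}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newcommand{\size}[1]{\langle #1\rangle}

\title{Testing Ordinal Efficiency in the Roommates Problem\\ Is as Hard as Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that determining whether a lottery over roommate matchings is ordinally efficient is as hard as general linear programming. This holds for a fair coin flip between two serial dictatorship outcomes, with strict preferences, at most three acceptable partners per agent, and a market that is a marriage market except for one pair. We also prove, without any complexity assumption, that the question cannot be decided by looking for a directed or alternating cycle in a polynomial-size graph that grows monotonically with the set of acceptable pairs.
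\end{abstract}

\section{Introduction}
Partners cannot be divided, so matching markets often settle competing claims by lottery. This is especially natural in the roommates problem of \citet{gs}, where there may be no stable matching to select. A lottery over efficient matchings can nevertheless be wasteful: another lottery may be better for some agents and worse for none in the sense of first-order stochastic dominance. A lottery without this defect is \emph{ordinally efficient}. In this paper, we study how hard it is to recognize such lotteries in the roommates problem.

In the neighboring models, inefficiency is always revealed by a cycle. For a single roommate matching, \citet{abh} gave an $O(n^3)$-time test, \citet{am} gave a linear-time test when matched agents are mutually acceptable, and \citet{morrill} gave an $O(n^2)$-time test when everyone is matched. \citet{kuwahara} allowed both unmatched agents and unacceptable partners, and reduced the question to a search for an alternating cycle. For lotteries, \citet{bm} characterized ordinal efficiency in object assignment by the absence of a cycle, and \citet{dy} obtained a characterization of this kind for the marriage problem. One would therefore expect a common generalization to lotteries over roommates.

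We show that this expectation fails. Every homogeneous system of linear inequalities with integer coefficients and nonnegative variables can be encoded, in linear size, so that its solutions correspond up to scale to the improvements on one lottery (Theorem \ref{thm:main}). The lottery is a fair coin flip between two serial dictatorship outcomes. Each agent has at most three acceptable partners, and every acceptable pair but one consists of a man and a woman. Each of these three numbers is the smallest possible: a cycle characterization holds with one matching, with two acceptable partners per agent, or with no exceptional pair.

This encoding has three consequences. First, testing such coin flips is equivalent to linear programming feasibility under linear-time reductions, and it is P-complete (Theorem \ref{thm:lp}). Second, a test that looks for a directed or alternating cycle in a graph depending monotonically on the acceptable pairs needs a graph of size $2^{n^{\Omega(1)}}$ (Theorem \ref{thm:cycle}). Third, improving on a coin flip can require exponentially small probabilities, and supporting an efficient one by expected utilities can require exponentially unequal utility differences (Theorem \ref{thm:exp}).

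The closest earlier technique is that of \citet{itai}, who reduced linear programming to flows with equality constraints between arcs, and from there to two-commodity flows; \citet{dkz} showed that this can be done in nearly linear time. Lemma \ref{lem:system} and the network built from it follow Itai's approach. \citet{bckm} pointed out that odd cycles obstruct the implementation of random roommate assignments. What is new here is that ordinal preferences and a single exceptional pair suffice to impose arbitrarily many independent comparisons between flows.

\section{Preliminaries}\label{sec:prelim}
A \emph{market} consists of a set $N$ of $n$ agents and a strict preference $\succ_i$ on $N$ for each $i\in N$, where the option $i$ stands for being single. Agent $j$ is \emph{acceptable} to $i$ if $j\succ_i i$. The mutually acceptable pairs are the edges of the \emph{acceptability graph}. In a \emph{marriage market}, the agents are divided into men and women, and every such pair consists of a man and a woman. In a \emph{near-marriage market}, one pair is exempt from this requirement.

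A \emph{matching} is a function $\mu:N\to N$ that is its own inverse. We identify it with the symmetric matrix whose $(i,j)$ entry is $1$ if $\mu(i)=j$ and $0$ otherwise. In a \emph{serial dictatorship}, the agents are called in some order, and each agent who is still unassigned takes his or her best remaining option. The resulting matching is Pareto efficient.

A \emph{lottery} is a convex combination $x$ of matchings. Thus $x_{ij}$ is the probability that $i$ is matched with $j$, and we do not distinguish distributions with the same matrix. A \emph{coin flip} is a lottery of the form $(\mu+\nu)/2$ for matchings $\mu,\nu$. A lottery is \emph{individually rational} if it only matches mutually acceptable agents. We write $x'\succeq x$ if
\[
\sum_{k\succeq_i j}x'_{ik}\ \geq\ \sum_{k\succeq_i j}x_{ik}\qquad\text{for all } i,j\in N .
\]
If also $x'\neq x$, then $x'$ \emph{dominates} $x$. A lottery is (ordinally) \emph{efficient} if no lottery dominates it. For a matching, this is Pareto efficiency. If $x'\succeq x$, then $d=x'-x$ has zero row sums and the following properties:
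\begin{itemize}
    \item[(D1)] If $j$ is the first choice of $i$, then $d_{ij}\geq 0$.
    \item[(D2)] If $j$ is the worst option of $i$ with $x_{ij}>0$, then $d_{ij}\leq 0$, and $d_{ik}=0$ whenever $j\succ_i k$.
\end{itemize}

For $B\subseteq N$, let $x(B)$ be the sum of $x_{ij}$ over the two-element subsets $\{i,j\}$ of $B$. By the theorem of \citet{edmonds}, a symmetric nonnegative matrix with row sums $1$ is a lottery if and only if
\begin{equation}\label{eq:odd}
x(B)\leq (|B|-1)/2\qquad\text{for every $B$ of odd size.}
\end{equation}
We call $B$ \emph{tight} if equality holds. The only other fact about lotteries that we need is the Birkhoff--von Neumann theorem: if the positive off-diagonal entries are all on man--woman pairs, then \eqref{eq:odd} is unnecessary.

We first record how far the usual cycle argument reaches. Given $x$, define a directed graph $\Gamma(x)$ as follows:
\begin{itemize}
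    \item The vertices are the ordered pairs $(i,j)$ with $x_{ij}>0$, where $i=j$ is allowed.
    \item There is an arc from $(i,j)$ to $(k,l)$ if $k\succ_j i$ and $j\succ_k l$.
\end{itemize}
The next proposition adapts the arguments of \citet{bm} and \citet{dy}.

\begin{prop}\label{prop:easy}
Let $x$ be an individually rational lottery. If $x$ is inefficient, then $\Gamma(x)$ has a directed cycle. The converse holds if no tight set induces a connected non-bipartite subgraph of the acceptability graph.
\end{prop}
\begin{proof}
Let $x'$ dominate $x$, and let $d=x'-x$. Some entry $d_{ij}$ is negative. Since $x'\succeq x$, there is $k\succ_j i$ with $d_{jk}>0$, and then there is $l$ with $j\succ_k l$ and $d_{kl}<0$. Thus every negative entry is a vertex with an arc to another negative entry, which gives a cycle.

Conversely, take a cycle. For each of its arcs $(i,j)\to(k,l)$, let $j$ move probability $\varepsilon$ from $i$ to $k$, and let $k$ move probability $\varepsilon$ from $l$ to $j$. For small $\varepsilon>0$, the resulting matrix is symmetric and nonnegative, has row sums $1$, and uses only acceptable pairs. It satisfies \eqref{eq:odd} for the connected non-bipartite sets, because these were not tight. The other inequalities in \eqref{eq:odd} follow from these and the row sums. Hence it is a lottery, and it dominates $x$.
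\end{proof}

Proposition \ref{prop:easy} covers marriage markets. It also covers markets with at most two acceptable partners per agent. In such a market, the only relevant sets are the components that are odd cycles. If such a component is tight, then (D2) and \eqref{eq:odd} force $d_{ii}=0$ on it. The entries of $d$ then alternate in sign around an odd cycle, so they vanish. We may therefore discard the tight odd cycles and apply the proposition to the rest.

\section{Construction}\label{sec:construction}
For an integer matrix $A$, let
\[
C(A)=\{y : y\geq 0,\ Ay\geq 0\}.
\]
The \emph{size} $\size{A}$ is the number of rows and columns plus the total number of binary digits of the nonzero entries. Matrices are given as lists of nonzero entries, markets are given by the lists of acceptable partners, and an index occupies one machine word. We begin by simplifying the system.

\begin{lem}\label{lem:system}
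In $O(\size{A})$ time, one can construct a system of $O(\size{A})$ equations of the form $u_a+u_b=u_c$ in nonnegative variables, where $a,b,c$ need not be distinct, with the following properties. The variables include the coordinates of $y$, and each variable occurs in some equation. The projection onto $y$ is a bijection from the solutions to $C(A)$, and its inverse is linear.
\end{lem}
\begin{proof}
The equation $z+z=z$ forces $z=0$, after which $u=u'$ can be written as $u+z=u'$. Include $y_j+z=y_j$ for every $j$. For each nonzero entry, introduce a variable equal to $|A_{ij}|y_j$ by doubling and adding, with at most two equations per binary digit. For each row $i$, introduce a slack variable $\sigma_i$, form both sides of
\[
\sum_{j:A_{ij}>0}A_{ij}y_j=\sigma_i+\sum_{j:A_{ij}<0}|A_{ij}|y_j
\]
by successive additions starting from $z$, and equate them. The equations determine every variable as a linear function of $y$. All of these values are nonnegative exactly when $y\in C(A)$.
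\end{proof}

Next, we represent the system by a flow. A \emph{network} is a directed acyclic graph with a source that has one outgoing arc, a sink that has one incoming arc, and two further kinds of nodes:
\begin{itemize}
    \item A \emph{junction} has one or two incoming arcs and one or two outgoing arcs.
    \item A \emph{gate} has a \emph{low channel} and a \emph{high channel}. Each channel has one incoming arc and one outgoing arc.
\end{itemize}
A \emph{flow} assigns nonnegative numbers to the arcs and is conserved at every junction and in every channel. Its \emph{value} is the amount leaving the source. Since the graph is acyclic, no arc or junction carries more than the value. A flow is \emph{admissible} if, at every gate, the low channel carries at most as much as the high channel.

Algorithm \ref{alg:network} builds a network from the source onward. It maintains a set of unfinished paths, which we call \emph{tracks}. To \emph{equate} two tracks is to lead both through two new consecutive gates, called a \emph{twin}, so that each track uses the low channel of one gate and the high channel of the other. The parameter $p$ only serves to add agents who will gain from an improvement.

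\begin{algorithm}[H]
\caption{Construction of the Network}
\label{alg:network}
\begin{algorithmic}[1]
    \Require The system of Lemma \ref{lem:system} and an integer $p\geq 0$
    \Ensure A network whose nodes are ordered by their time of creation
    \State Create the source, followed by a path of $p$ junctions
    \State Split repeatedly at new junctions to obtain one track for each variable and two tracks for each equation
    \For{each equation $u_a+u_b=u_c$, with tracks $\alpha$ and $\beta$}
        \State Equate $\alpha$ with the track of $u_a$, and then $\beta$ with the track of $u_b$
        \State Merge $\alpha$ and $\beta$ at a new junction into a track $\gamma$
        \State Equate $\gamma$ with the track of $u_c$
    \EndFor
    \State Merge all tracks, two at a time, at new junctions, and end at the sink
\end{algorithmic}
\end{algorithm}

The junctions created in lines 1 and 2 are \emph{early}, and the others are \emph{late}. Every arc leaving the source or an early junction enters an early junction or the first gate of a twin. A twin forces its two tracks to carry equal amounts and imposes nothing else. Hence the admissible flows are in linear bijection with the solutions of the system, and therefore with $C(A)$. Let $\ell(y)$ be the value of the flow corresponding to $y$. The function $\ell$ is linear, and it is positive on $C(A)\setminus\{0\}$.

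Given this network, we define a market as follows:
\begin{enumerate}
    \item There is a woman $s$ for the source and a man $t$ for the sink. Each junction $v$ has a man $m^v$ and a woman $w^v$. Each gate has its own men $m_1,\dots,m_4$ and women $w_1,\dots,w_4$.
    \item Each arc is represented by a woman at its tail and a man at its head, who are \emph{arc partners}. The woman is $s$, $w^v$, $w_2$, or $w_4$, according as the arc leaves the source, a junction $v$, a low channel, or a high channel. The man is $t$, $m^v$, $m_3$, or $m_1$, according as it enters the sink, a junction $v$, a low channel, or a high channel.
    \item The man $m_1$ of each gate is \emph{linked} with the woman $w_4$ of the next gate in the order of creation. The man $m_1$ of the last gate is linked with $t$. The woman $w_4$ of the very first gate, denoted by $w^*$, is linked with herself.
    \item Preferences begin as in Table \ref{tab:pref}. Being single comes next if it is not already listed, followed by all other agents in any order.
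\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{rl@{\qquad\qquad}rl}
\hline
\multicolumn{2}{l}{Men} & \multicolumn{2}{l}{Women}\\
\hline
$t$: & arc $\succ s\succ$ link & $s$: & arc $\succ t\succ s$\\
$m^v$: & arcs $\succ w^v$ & $w^v$: & arcs $\succ m^v$\\
$m_1$: & link $\succ$ arc $\succ w_1$ & $w_1$: & $m_4\succ m_1\succ m_2$\\
$m_2$: & $w_2\succ w_1$ & $w_2$: & arc $\succ m_3\succ m_2$\\
$m_3$: & arc $\succ w_2\succ w_3$ & $w_3$: & $m_3\succ m_4$\\
$m_4$: & $w_1\succ w_4\succ w_3$ & $w_4$: & arc $\succ m_4\succ$ link\\
\hline
\end{tabular}
\caption{Preferences. Here ``arc'' is the agent's arc partner and ``link'' is the linked agent. An agent with two arc partners ranks them in either order.}
\label{tab:pref}
\end{table}

Each agent has at most three acceptable partners. The link of $t$ is the only acceptable pair that does not consist of a man and a woman. We define two matchings, illustrated in Figure \ref{fig:gate}:
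\begin{itemize}
    \item $\mu$ consists of $st$, all pairs $m^vw^v$, and the pairs $m_1w_1$, $m_2w_2$, $m_3w_3$, $m_4w_4$ of every gate.
    \item $\nu$ consists of all links, all pairs $m^vw^v$, and the pairs $w_1m_2$, $w_2m_3$, $w_3m_4$ of every gate. It leaves $s$ and $w^*$ single.
\end{itemize}
Let $x=(\mu+\nu)/2$. Note that every agent receives his or her last option in Table \ref{tab:pref} with positive probability, and that arc partners are never matched under $x$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[ag/.style={circle, draw, inner sep=1.5pt, minimum size=8mm}]
    \node[ag] (m1) at (0,0) {$m_1$};
    \node[ag] (w1) at (1.5,0) {$w_1$};
    \node[ag] (m2) at (3,0) {$m_2$};
    \node[ag] (w2) at (4.5,0) {$w_2$};
    \node[ag] (m3) at (6.5,0) {$m_3$};
    \node[ag] (w3) at (8,0) {$w_3$};
    \node[ag] (m4) at (9.5,0) {$m_4$};
    \node[ag] (w4) at (11,0) {$w_4$};
    \draw[line width=2pt] (m1)--(w1) (m2)--(w2) (m3)--(w3) (m4)--(w4);
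    \draw[line width=2pt, dashed] (w1)--(m2) (w2)--(m3) (w3)--(m4);
    \draw[line width=2pt, dashed] (m1)--(-1.2,0) node[left] {link};
    \draw[line width=2pt, dashed] (w4)--(12.2,0) node[right] {link};
    \draw[->] (w1) to[bend left=25] (m4);
    \draw[<-] (m1)--(0,-1.3) node[below] {high in};
    \draw[->] (w2)--(4.5,-1.3) node[below] {low out};
    \draw[<-] (m3)--(6.5,-1.3) node[below] {low in};
    \draw[->] (w4)--(11,-1.3) node[below] {high out};
\end{tikzpicture}
\caption{A gate. Solid edges belong to $\mu$, dashed edges belong to $\nu$, and arrows are acceptable pairs in neither matching. Later gates are attached on the left.}
\label{fig:gate}
\end{figure}

\begin{lem}\label{lem:sd}
Both $\mu$ and $\nu$ are outcomes of serial dictatorships.
\end{lem}
\begin{proof}
We first obtain $\nu$. Every $m_1$ takes his link, so that $t$ is assigned. We then visit the junctions and gates in reverse order. When a node is visited, all men of later nodes are already assigned, so the women of this node cannot take their arc partners. At a junction, $w^v$ takes $m^v$. At a gate, $w_2$ takes $m_3$, then $w_3$ takes $m_4$, and then $w_1$ takes $m_2$. Finally, $s$ and $w^*$ choose to be single.

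We obtain $\mu$ in five steps.
\begin{enumerate}
    \item In every gate, $m_2$ takes $w_2$ and $w_3$ takes $m_3$.
    \item In the first gate of a twin, the arc partner of $w_4$ is $m_3$ of the second gate, who is assigned. Thus $w_4$ takes $m_4$, and then $w_1$ takes $m_1$. Now all agents of the first gate of every twin are assigned.
    \item The women of the early junctions, in reverse order, and then $s$ take their partners under $\mu$. Their arc partners are already assigned.
    \item In the second gate of a twin, the arc partner of $m_1$ belongs to the first gate, and his link is $t$ or belongs to the first gate of the next twin. Thus $m_1$ takes $w_1$, and then $m_4$ takes $w_4$.
    \item The men of the late junctions, in forward order, take their partners under $\mu$. Their arc partners belong to earlier nodes and are already assigned.\qedhere
\end{enumerate}
\end{proof}

Given a flow $f$, we define a symmetric matrix $d(f)$ as follows:
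\begin{itemize}
    \item The entry of a pair of arc partners is the flow on their arc.
    \item The entry of $st$ is minus the value, and that of $m^vw^v$ is minus the flow through $v$.
    \item At a gate whose low channel carries $l$ and whose high channel carries $h$, the entries of $m_1w_1$, $w_1m_4$, $m_4w_4$, and $w_2m_3$ are $-h$, $h$, $-h$, and $-l$, respectively.
\end{itemize}
All other entries are zero. By flow conservation, the row sums are zero. The following lemma is the central step.

\begin{lem}\label{lem:key}
A matrix $x'$ is a lottery with $x'\succeq x$ if and only if $x'=x+d(f)$ for an admissible flow $f$ of value at most $1/2$.
\end{lem}
\begin{proof}
We begin with the ``only if'' direction. Let $d=x'-x$. By (D2), $d$ vanishes outside the options in Table \ref{tab:pref}.

First, we show that several entries of $d$ are zero. A link between two agents is the first choice of $m_1$ and the last option of the other agent. By (D1) and (D2), its entry is zero. The pairs $w_1m_2$ and $w_2m_2$ are the last options of $w_1$ and $w_2$, so their entries are nonpositive. They sum to zero in the row of $m_2$, so both are zero. The same argument applies to $m_3w_3$ and $m_4w_3$ in the row of $w_3$. Since the link of $t$ has entry zero, adding the rows of all men shows that the entries of all man--woman pairs sum to zero. Adding the rows of all women then gives $d_{ss}+d_{w^*w^*}=0$. Both terms are nonpositive by (D2), so both are zero.

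Let $f$ assign to each arc the entry of $d$ on its pair of arc partners. These numbers are nonnegative because $x$ is zero on those pairs. The rows of $m^v$ and $w^v$ give conservation at $v$. The rows of $m_3$ and $w_2$ give conservation in a low channel, and the rows of $m_1,w_1,m_4,w_4$ give conservation in a high channel. Together with the row of $s$, these rows also determine all remaining entries. Thus $f$ is a flow and $d=d(f)$. Its value is at most $1/2$ because $x_{st}=1/2$ and $x'_{st}\geq0$.

It remains to prove that $f$ is admissible. Fix a gate $g$ whose channels carry $l$ and $h$. Let $B$ consist of $t$, the agents of all junctions and gates after $g$, and the agents $m_1,w_1,m_2,w_2$ of $g$. Then $|B|$ is odd. Under $\mu$, all members of $B$ except $t$ are paired within $B$. Under $\nu$, all members except $w_2$ of $g$ are paired within $B$; here we use the link of $t$. Thus $B$ is tight for $x$, and \eqref{eq:odd} applied to $x'$ gives $d(B)\leq0$.

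Now add the rows of $d$ over the women in $B$. Each pair inside $B$ with a nonzero entry is counted exactly once. The arc partners and links of these women lie in $B$. Hence the only acceptable pairs joining one of them to an agent outside $B$ are $w_1m_4$ and $w_2m_3$ of $g$. We obtain
\[
0=d(B)+h-l,
\]
and therefore $l\leq h$.

We turn to the ``if'' direction. Let $f$ be admissible with value at most $1/2$. Under $d(f)$, the agents $m_2$ and $w_3$ are unaffected, $w_1$ moves probability from $m_1$ to $m_4$, and $m_4$ moves probability from $w_4$ to $w_1$. Every other agent moves probability to his or her arc partners from a partner ranked below them. Hence $x+d(f)$ satisfies the inequalities defining $\succeq$, and we only need to show that it is a lottery.

Define a symmetric matrix $e$ that, in each gate, equals $l$ on $w_1m_4$, $m_2w_2$, $m_3w_3$ and $-l$ on $w_1m_2$, $w_2m_3$, $w_3m_4$. It is zero elsewhere. We have
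\[
x+d(f)=\tfrac12\bigl(\nu+2e\bigr)+\tfrac12\bigl(\mu+2d(f)-2e\bigr).
\]
The matrix $\nu+2e$ is a lottery: start from $\nu$ and, independently in each gate with probability $2l\leq1$, replace the latter three pairs by the former three.

The matrix $\mu+2d(f)-2e$ has row sums $1$, and its nonzero entries are all on man--woman pairs. Inside a gate, its entries are
\[
\begin{array}{c|c|c|c|c}
m_1w_1,\ m_4w_4 & m_2w_2,\ m_3w_3 & w_1m_2,\ w_3m_4 & w_2m_3 & w_1m_4\\ \hline
1-2h & 1-2l & 2l & 0 & 2(h-l)
\end{array}
\]
These are nonnegative because $0\leq l\leq h\leq1/2$. Its entries on links are zero, and those on arc partners are nonnegative. Its entries on $st$ and $m^vw^v$ are nonnegative because the value is at most $1/2$. By the Birkhoff--von Neumann theorem, this matrix is a lottery, and hence so is $x+d(f)$.
\end{proof}

For each coordinate $y_j$, let $\pi_j$ be the pair of arc partners on the first arc of its track. Lemmas \ref{lem:system}, \ref{lem:sd}, and \ref{lem:key} now yield our main result.

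\begin{thm}\label{thm:main}
Given an integer matrix $A$ and an integer $p\geq0$, one can construct in $O(\size{A}+p)$ time a near-marriage market with $2p+O(\size{A})$ agents and at most three acceptable partners per agent, together with an individually rational coin flip $x$ between two serial dictatorship outcomes, such that the following hold.
\begin{enumerate}
    \item The map $x'\mapsto(x'_{\pi_j})_j$ is an affine bijection from the lotteries $x'\succeq x$ onto
    \[
    \{y\in C(A):\ell(y)\leq1/2\},
    \]
    where $\ell$ is linear and positive on $C(A)\setminus\{0\}$. In particular, $x$ is efficient if and only if $C(A)=\{0\}$.
    \item If $x$ is inefficient, then some dominating lottery raises the probability of the first choice from $0$ to $1/2$ for at least $2p$ agents.
\end{enumerate}
\end{thm}
\begin{proof}
The network has $p+O(\size{A})$ nodes, and each of the first $p$ junctions contributes two agents. The first statement is Lemma \ref{lem:key} combined with the bijection between admissible flows and $C(A)$. For the second, scale a nonzero admissible flow to value $1/2$. All of it passes through the first $p$ junctions.
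\end{proof}

By taking $p$ to be a large multiple of $\size{A}$, we can ensure that the coin flip is either efficient or can be improved in this way for $99\%$ of the agents. The improvements in question are therefore not negligible.

The construction also applies when everyone must be matched, as in \citet{morrill}, at the cost of a second exceptional pair. Let $\nu$ match $s$ with $w^*$, and let each of them list the other in place of being single. In the proof of Lemma \ref{lem:key}, the rows of the women now give $d_{sw^*}=0$, and the rest is unchanged.

\section{Consequences}\label{sec:consequences}
By \emph{linear programming feasibility} we mean the problem of deciding, for an integer matrix $D$ and an integer vector $b$, whether $Dz\geq b$ has a solution $z\geq0$. Its size is $L=\size{(D\mid b)}$.

\begin{thm}\label{thm:lp}
Consider the problem of deciding whether an individually rational coin flip is inefficient in a near-marriage market with given sides and at most three acceptable partners per agent. This problem and linear programming feasibility reduce to each other in linear time, and the problem is P-complete under logarithmic-space reductions. Hardness holds even if both matchings are serial dictatorship outcomes.
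\end{thm}
\begin{proof}
Every subdeterminant of $(D\mid b)$ is at most $\prod(1+|a|)\leq2^L$ in absolute value, where the product runs over the nonzero entries $a$. By Cramer's rule, a feasible system therefore has a vertex solution with $\sum_jz_j\leq L2^L\leq4^L$. Let $C(A)$ be the set of $(z,\tau)\geq0$ satisfying
\[
Dz-b\tau\geq0\qquad\text{and}\qquad 4^L\tau-\sum_jz_j\geq0 .
\]
Every nonzero element has $\tau>0$, so $C(A)\neq\{0\}$ exactly when the system is feasible. Since $\size{A}=O(L)$, Theorem \ref{thm:main} with $p=0$ completes the reduction. It can also be carried out in logarithmic space, because the equations are generated with a constant number of counters, and the next node on a track is found by scanning them. Linear programming feasibility is P-hard \citep{dlr} and belongs to P \citep{khachiyan}.

For the other reduction, let $\{a,a'\}$ be the exceptional pair. Condition a lottery on whether this pair is matched. By the Birkhoff--von Neumann theorem, the off-diagonal parts of nonnegative multiples $\lambda x'$ of individually rational lotteries are exactly the sums of the following three terms, where $\lambda=\lambda_0+\lambda_1$ and $\lambda_0,\lambda_1\geq0$:
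\begin{itemize}
    \item nonnegative weights on acceptable man--woman pairs, totaling at most $\lambda_0$ at each agent;
    \item nonnegative weights on such pairs avoiding $a$ and $a'$, totaling at most $\lambda_1$ at each agent;
    \item the weight $\lambda_1$ on $\{a,a'\}$.
\end{itemize}
If there is no exceptional pair, put $\lambda_1=0$. For each $i$ and each $j$ acceptable to $i$, require $\sum_{k\succeq_ij}(\lambda x'_{ik}-\lambda x_{ik})\geq0$. Require also that these expressions sum to at least $1$. This is a linear system of size $O(n)$, and it is feasible exactly when $x$ is inefficient.
\end{proof}

In particular, extending the $O(n^2)$ bound for matchings to coin flips would solve every linear programming feasibility problem of size $L$ in $O(L^2)$ time. To our knowledge, no such algorithm is known.

Next, we rule out cycle characterizations without relying on any assumption about computation. Fix a market, a lottery $x$, and a set $P$ of acceptable pairs that have probability zero under $x$. For $H\subseteq P$, let $\succ^H$ be the profile in which the members of each pair in $P\setminus H$ move each other to the bottom of their lists.

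\begin{dfn}
A \emph{monotone cycle test} is a directed graph, or an undirected graph with a fixed perfect matching of \emph{special} edges, in which every non-special edge has a label that is a subset of $P$. Given $H$, special edges are always present, and any other edge is present if its label is contained in $H$. We require that, for every $H$, the lottery $x$ is inefficient under $\succ^H$ if and only if the present edges contain a directed cycle or, in the undirected case, a cycle alternating between special and non-special edges. The \emph{size} of the test is the number of vertices and edges plus the total size of the labels.
\end{dfn}

The test may be designed for the particular market and lottery, with unlimited computation. The graph $\Gamma(x)$ is a test of polynomial size for individually rational lotteries in marriage markets. The modified graph of \citet{kuwahara} is one for individually rational roommate matchings.

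We use the following result. A \emph{monotone circuit} is a Boolean circuit of AND and OR gates. Any monotone circuit that decides, from the edge indicators, whether a subgraph of $K_{q,q}$ has a perfect matching has size $2^{q^{\Omega(1)}}$ \citep{cgrss}. This improves the bound $q^{\Omega(\log q)}$ of \citet{razborov}, which would already exclude tests of polynomial size. Using matchings to separate linear programs from monotone circuits is an idea found in \citet{op}.

\begin{thm}\label{thm:cycle}
For infinitely many $n$, there are a market with $n$ agents and a coin flip as in Theorem \ref{thm:main}, together with a set $P$, for which every monotone cycle test has size $2^{n^{\Omega(1)}}$.
\end{thm}
\begin{proof}
Let $C(A)$ consist of the pairs $(Y,\tau)$, where $Y$ is a nonnegative $q\times q$ matrix all of whose row and column sums equal $\tau$. Theorem \ref{thm:main} with $p=0$ gives a market with $n=\Theta(q^2)$. Let $P$ consist of the pairs $\pi_j$ that correspond to entries of $Y$, and identify $P$ with the edges of $K_{q,q}$.

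By (D2), the lotteries that dominate $x$ under $\succ^H$ are those that dominate it under the original profile and vanish on $P\setminus H$. Thus $x$ is inefficient under $\succ^H$ if and only if $H$ supports a doubly stochastic matrix. This holds if and only if $H$ contains a perfect matching.

It remains to turn a test of size $S$ into a monotone circuit of size $S^{O(1)}$. The presence of an edge is an AND of inputs, and reachability along present edges has monotone circuits of polynomial size. This settles the directed case.

For the undirected case, we use the theorem of \citet{kotzig}: if a nonempty graph has a unique perfect matching, then some edge of that matching is a bridge. Proceed in rounds, deleting in each round the endpoints of every special edge that lies on no cycle of the current graph. An alternating cycle is never destroyed. If some special edge survives $S$ rounds, then no special edge of the remaining graph is a bridge. That graph then has a second perfect matching, and hence an alternating cycle. A special edge survives a round if and only if it survived the previous round and its endpoints are connected by other present edges through surviving vertices. This condition is again computed by a monotone circuit of polynomial size.

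Consequently $S^{O(1)}\geq2^{q^{\Omega(1)}}$, as required.
\end{proof}

Finally, we consider the numbers involved in improving or supporting a lottery. For comparison, marriage markets never need anything finer than a coin.

\begin{prop}\label{prop:coin}
In a marriage market, every inefficient individually rational coin flip is dominated by a coin flip.
\end{prop}
\begin{proof}
Use one variable for each acceptable pair. The lotteries $x'\succeq x$ are described by nonnegativity and half-integral bounds on sums over initial segments of the agents' lists. The men's segments form a laminar family, and so do the women's. The constraint matrix is therefore totally unimodular \citep[Theorem 41.11]{schrijver}, and all vertices of this polytope are half-integral. If $x$ is inefficient, then some vertex $x'$ differs from $x$. The multiplicities $2x'$ define a bipartite multigraph of maximum degree at most two, which splits into two matchings.
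\end{proof}

Recall also that a lottery is ordinally efficient if and only if it is Pareto efficient in expected utility for some utilities representing the preferences \citep{mclennan,carroll}. With one exceptional pair, both the improving lotteries and the supporting utilities can be extreme.

\begin{thm}\label{thm:exp}
For every $q\geq1$, each of the following occurs for a coin flip in some near-marriage market with $O(q)$ agents and at most three acceptable partners per agent.
\begin{enumerate}
    \item The coin flip is inefficient, but every dominating lottery matches some pair with a positive probability smaller than $2^{-q}$.
    \item The coin flip is efficient, but it is Pareto efficient in expected utility only if the utility $u$ of a certain agent, whose acceptable partners are $a\succ b\succ c$, satisfies
    \[
    u(b)-u(c)>2^q\bigl(u(a)-u(b)\bigr).
    \]
\end{enumerate}
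\end{thm}
\begin{proof}
Apply Theorem \ref{thm:main} with $p=0$ to $C(A)=\{(y_1,y_2)\geq0:y_2=2^qy_1\}$. Every dominating lottery $x'$ has $0<x'_{\pi_1}=2^{-q}x'_{\pi_2}\leq2^{-q-1}$. This proves the first statement.

For the second, let the last line of Algorithm \ref{alg:network} begin by merging the tracks of $y_1$ and $y_2$ at a junction $v$. Let $c$ and $a$ be the arc partners of $m^v$ on these two tracks, respectively, and let $b=w^v$. Change his ranking to $a\succ b\succ c$. By (D2), a lottery $x''\succeq x$ under the new profile never matches him with $c$. It therefore also satisfies $x''\succeq x$ under the old profile, where it corresponds to $y_1=0$. Hence $x''=x$, and $x$ is now efficient.

Take a lottery $x'$ that dominated $x$ under the old profile. For any utilities representing the new profile, $x'$ makes $s$ strictly better off and makes no agent other than $m^v$ worse off. The expected utility of $m^v$ changes by
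\[
y_1\Bigl(2^q\bigl(u(a)-u(b)\bigr)-\bigl(u(b)-u(c)\bigr)\Bigr),\qquad y_1>0 .
\]
If $x$ is Pareto efficient in expected utility, this change must be negative.
\end{proof}

\end{document}
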